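# Edge Bounds for Marginal MAP with an Optimal Trade-off Between Time and Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal MAP on a probabilistic circuit (PC) can be solved by pruning the edges that no optimal state uses. Choi, Friedman and Van den Broeck find such edges by bounding from above the best probability attainable through each edge. Their bound has no accuracy guarantee and, as printed, can fall below the true value. We first repair it in linear time. We then give two-sided bounds for all edges of any PC in which each query state activates a single vtree, which covers structured-decomposable PCs of any width and depth. With $n$ query variables and time $2^{O(k)}$ times a polynomial, the bounds are within a factor $(3\lceil d/k\rceil)^{n/k}$. Here $d=a\log(2w/a)$, where $w$ is the width of the circuit and $a$ is the width that one state can activate. For $d>k$ this trade-off is optimal under the Exponential Time Hypothesis (ETH). For $d\le k$ we obtain a sharper factor, which is optimal under Gap-ETH when $a\ge 8$. If a state may activate two vtrees, every factor is NP-hard to attain.

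## 1 INTRODUCTION

Probabilistic circuits (PCs) represent distributions by sums and products, arranged so that marginal probabilities take linear time. Marginal MAP asks for the most likely state of some query variables when the others are summed out, and it is NP-hard on these circuits. Exact solvers therefore rely on upper bounds to discard candidates (Huang et al., 2006; Mei et al., 2018).

Choi et al. (2022) use such bounds to discard parts of the circuit itself. Their main result, Proposition 1 of that paper, states that a two-pass algorithm bounds from above, for each edge, the largest probability of a state that activates the edge. How much can be pruned depends on the accuracy of these *edge bounds*, which the proposition does not address.

The worst-case guarantees that we know of concern only the overall optimum. On a PC of size $s$, max-product is within a factor $2^{0.53s}$, while a factor $2^{s^\delta}$ is NP-hard for each fixed $\delta<1$ (Conaty et al., 2017; for hardness, see also Mei et al., 2018). For graphical models, de Campos (2011) gives an approximation scheme whose time is exponential in the dimension of the messages. Mauá and de Campos (2012) propagate limited sets of messages, with an error bound that depends on the instance. More recent methods offer statistical guarantees (Shorvon et al., 2026; Vyas et al., 2026).

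In this paper we determine how accurate edge bounds can be for a given running time. We first show that the recursion of Choi et al. needs a correction, and supply one. Our main result (Proposition 2) then encloses the true value of every edge between an upper and a lower bound with a guaranteed ratio. It applies to a class that contains the structured-decomposable PCs and is closed under the solver's transformations. In polynomial time the ratio is at most $2^{\varepsilon s/\log s}$. It drops to $1+\varepsilon$ when each state activates boundedly many nodes per scope, however wide the circuit is. For arbitrary smooth and decomposable PCs we give a guarantee for approximate pruning. Lastly, we prove matching conditional lower bounds, and show that the structural hypothesis of the main result cannot be dropped.

## 2 BACKGROUND

We write $\mathsf{val}(S)$ for the set of assignments to a set $S$ of variables, and $\mathbf q_S$ for the restriction of an assignment $\mathbf q$ to $S$. Logarithms are in base 2.

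### 2.1 Marginal MAP

The variables are divided into query, evidence and hidden variables. The set $\mathbf Q$ consists of $n\ge1$ binary query variables, and a *state* is an element of $\mathsf{val}(\mathbf Q)$. Let $\mathcal C(\mathbf q)$ be the possibly unnormalized probability of $\mathbf q$ and the evidence, with the hidden variables summed out. The marginal MAP value is $p^\star=\max_{\mathbf q}\mathcal C(\mathbf q)$, which we assume to be positive.

### 2.2 Probabilistic Circuits

A PC $\mathcal C$ is a rooted directed acyclic graph. Its leaves are nonnegative univariate functions, its sum nodes have positive edge weights $\theta_{u,v}$, and its product nodes have two children. All numbers are rational. Node $u$ computes a function $\mathcal C_u$ of the variables below it, which form its *scope*. We write $s$ for the number of nodes and edges, and $\|\mathcal C\|$ for the length of the input in bits.

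Every PC in this paper is *smooth* (the children of a sum have equal scopes) and *decomposable* (the children of a product have disjoint scopes).

Following Mei et al. (2018), we first simplify the PC in linear time. We apply the evidence and sum out the hidden variables at the leaves, and remove the nodes that are identically zero. A node without query variables is then a positive constant. A product of such a constant with another node becomes a sum node with one weighted edge. From now on, all scopes are nonempty subsets of $\mathbf Q$. Appendix A.1 recovers bounds for the removed edges.

An *induced tree* $T$ contains the root, one input edge of each of its sum nodes, and both input edges of each of its product nodes. Its value $T(\mathbf q)$ is the product of its weights and leaf values, so that $\mathcal C(\mathbf q)=\sum_T T(\mathbf q)$. The scopes of its nodes form a binary tree of subsets of $\mathbf Q$, called its *vtree*.

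A state $\mathbf q$ *activates* $T$, and all nodes and edges of $T$, if $T(\mathbf q)>0$. The activated edges form the $\mathbf q$-subcircuit of Choi et al.

**Definition 1.** A sum node is *$\mathbf Q$-deterministic* if at most one of its children is nonzero at each state. A PC is *structured-decomposable* if all its induced trees have the same vtree. It is *$\mathbf Q$-structured* if, for each state $\mathbf q$, all induced trees activated by $\mathbf q$ have the same vtree.

Structured-decomposable PCs are $\mathbf Q$-structured. So are PCs whose sum nodes are all $\mathbf Q$-deterministic, since there a state activates at most one tree.

**Definition 2.** Let $I_S$ be the set of nodes of scope $S$ that are children of product nodes. A PC has *width* at most $w$ if $|I_S|\le w$ for all $S$. It has *active width* at most $a$ if no state activates more than $a$ nodes of any one $I_S$.

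We take integers $1\le a\le w$ with these properties as given. The choice $a=w$ is always valid.

## 3 TWO-SIDED EDGE BOUNDS FOR MARGINAL MAP

For an edge $e$, the quantity to be bounded is
$$M(e)=\max\{\mathcal C(\mathbf q):\mathbf q\text{ activates }e\}.$$
If $M(e)<p^\star$, then pruning $e$, which removes the induced trees containing it, leaves every optimal state intact.

### 3.1 Motivation

The bounds of Choi et al. start from the output bounds $\mathsf m_u\ge\max\mathcal C_u$ of Huang et al. (2006). These are computed by evaluating the circuit with maxima at the leaves and at the sum nodes known to be $\mathbf Q$-deterministic. We make two observations.

**(i): The printed recursion need not give an upper bound.** At a $\mathbf Q$-deterministic sum node $u$, Algorithm 2 of Choi et al. gives the edge $(u,v)$ the bound $\mathsf r_u+\mathsf t_u(\theta_{u,v}\mathsf m_v-\mathsf m_u)$. Here $\mathsf r_u$ is the bound for $u$, and $\mathsf t_u$ is a product of edge weights on a path from the root. The values of the other children of the product nodes on this path are left out, both in the algorithm and in its proof.

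Take $\mathbf Q=\{X_1,X_2,X_3\}$ and
$$\mathcal C=\big(0.6\,[X_1]\,h+0.4\,[\neg X_1][X_2]\big)\cdot\big(0.5\,[X_3]+0.5\,[\neg X_3]\big),\tag{1}$$
$$h=0.5\big(0.9\,[X_2]+0.1\,[\neg X_2]\big)+0.5\big(0.1\,[X_2]+0.9\,[\neg X_2]\big).$$
The output bounds are $0.9$ at $h$, $0.54$ at the first factor, and $0.27$ at the root. The edge of weight $0.4$ receives the bound $0.27+(0.4-0.54)=0.13$, but its true value is $0.2=p^\star$. States with $X_1=1$ have probability $0.15$, and pruning against this lower bound removes every optimal state. This observation concerns the printed algorithm; we have not examined its implementation.

**(ii): Output bounds can be exponentially loose.** The function $h$ is the constant $0.5$, yet $\mathsf m_h=0.9$, because its children are maximized separately. A product of $j$ copies has error $1.8^j$. To control the error, we must track which values the nodes of one scope can take *together*.

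### 3.2 Edge Bounds

**Definition.** An edge bound $\mathsf{EB}$ is *$\rho$-accurate* if $M(e)\le\mathsf{EB}(e)\le\rho M(e)$ for every edge $e$.

**Computing a valid bound.** We begin with observation (i). For each edge $(u,v)$, let
$$g_{u,v}(x)=\begin{cases}\mathsf m_{v'}\,x&\text{if $u$ is a product with other child $v'$,}\\ \theta_{u,v}\,x&\text{if $u$ is a sum known to be $\mathbf Q$-deterministic,}\\ \mathsf m_u+\theta_{u,v}(x-\mathsf m_v)&\text{if $u$ is any other sum.}\end{cases}$$
We pass affine functions down the circuit, starting from $\Lambda_{\rm root}(x)=x$. For any other node $v$, let $\Lambda_v$ be the affine function that agrees at $x=0$ and $x=\mathsf m_v$ with $\max_u\Lambda_u(g_{u,v}(x))$, where $u$ ranges over the parents of $v$. Set $\mathsf{EB}_0(u,v)=\Lambda_u(g_{u,v}(\mathsf m_v))$.

**Proposition 1.** *For every smooth and decomposable PC, $\mathsf{EB}_0$ takes $O(s)$ arithmetic operations to compute and satisfies $M(e)\le\mathsf{EB}_0(e)$ for all edges. Equality holds if all sum nodes are known to be $\mathbf Q$-deterministic.*

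In the last case the recursion is the usual backward pass of max-product.

**Computing an accurate bound.** Two things must be controlled: the probability of a state, and whether it activates $e$. The second cannot be read from approximate probabilities, since the trees through $e$ may contribute arbitrarily little to $\mathcal C(\mathbf q)$. We therefore use a second circuit $\mathcal C^e$. It is the subcircuit whose induced trees are exactly those of $\mathcal C$ that contain $e$ (Appendix A.1).

Algorithm 1 takes $\mathcal C$ and a subcircuit $\mathcal D$. For each scope $S$ it builds a list $L_S$ of assignments and compresses it to a list $K_S$. An assignment $\mathbf y$ is represented by the vector $(\mathcal C_v(\mathbf y))_{v\in I_S}$. The procedure $\mathrm{Net}$, given by Lemma 2, selects assignments whose vectors nearly preserve the largest inner product with any nonnegative vector. We call it once for each node of $\mathcal D$, so that activation is preserved exactly.

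> **Algorithm 1** $\ \mathrm{Witnesses}(\mathcal C,\mathcal D,k)$
>
> 1. Let $K_\emptyset$ contain only the empty assignment.
> 2. For each scope $S$ of $\mathcal D$, in order of increasing size:
>    - Let $L_S$ consist of all $\mathbf y\in\mathsf{val}(S)$ for which there are disjoint $A,B\subsetneq S$, each empty or a scope of $\mathcal D$, with $\mathbf y_A\in K_A$, $\mathbf y_B\in K_B$ and $|S\setminus(A\cup B)|\le4k$.
>    - If $S=\mathbf Q$, return $L_{\mathbf Q}$.
>    - Start with $K_S$ empty. For each node $u$ of $\mathcal D$ with scope $S$, add a maximizer of $\mathcal D_u$ over $L_S$, and add $\mathrm{Net}(\{\mathbf y\in L_S:\mathcal D_u(\mathbf y)>0\},k)$.

The idea of propagating representative vectors comes from de Campos (2011) and Mauá and de Campos (2012), whose error bounds have one factor per node of a tree decomposition. Here a list may skip intermediate compressions by enumerating $4k$ variables directly. As a result only $n/k$ compressions count, whichever vtree the best state activates.

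The loss in one compression is
$$\tau(a,w,k)=\begin{cases}1+2^{-\lfloor k/a\rfloor}&\text{if }d\le k,\\ 3\lceil d/k\rceil&\text{if }d>k,\end{cases}\qquad\text{where } d=a\log\frac{2w}{a}.$$

**Proposition 2 (main result).** *Let $\mathcal C$ be a $\mathbf Q$-structured PC of width at most $w$ and active width at most $a$. For an integer $k\ge1$, put*
$$\rho=\min\big\{\tau(a,w,k)^{\lfloor n/k\rfloor},\ 6^{\lceil s/k\rceil}\big\}.$$
*In deterministic time $2^{O(k)}\mathrm{poly}(\|\mathcal C\|)$ one can compute, for every edge $e$, a state $\mathbf q^e$ that activates $e$ and satisfies*
$$\mathcal C(\mathbf q^e)\le M(e)\le\rho\,\mathcal C(\mathbf q^e).$$
*Hence $\mathsf{EB}_k(e)=\min\{\mathsf{EB}_0(e),\rho\,\mathcal C(\mathbf q^e)\}$ is $\rho$-accurate.*

The proofs are in the Appendix. For $0<\varepsilon\le1$, three choices of $k$ illustrate the result.

- With $k=\Theta(\varepsilon^{-1}\log s)$ and $\varepsilon$ fixed, the time is polynomial and $\rho\le2^{\varepsilon s/\log s}$ for large $s$.
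- If $a$ is polylogarithmic in $s$, the same choice gives $\rho=2^{O(n\log\log s/\log s)}$.
- With $k=\lceil d\rceil+a\lceil\log(2n/\varepsilon)\rceil$, we get $\rho\le(1+\varepsilon/2n)^n\le1+\varepsilon$ in time $(2wn/\varepsilon)^{O(a)}\mathrm{poly}(\|\mathcal C\|)$. The exponent depends only on the active width. This covers, for example, a mixture of $a$ fully $\mathbf Q$-deterministic PCs of any width on a common vtree.

The abstract of Conaty et al. (2017) states hardness for every sublinear exponent. Their theorem establishes it for the exponents $s^\delta$, which is consistent with the first item.

**Pruning example.** In circuit (1), $\mathsf{EB}_0$ gives the edge of weight $0.4$ its true value $0.2$. It gives the edge of weight $0.6$ the bound $0.27$, which is too large to prune it. For $k=4$ we have $\rho=1$. The second bound falls to $0.15$, the edge is pruned, and only optimal states remain.

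## 4 PRUNING IN THE ITERATIVE SOLVER

The solver of Choi et al. alternates pruning with *splitting*. A split on a query variable $X$ replaces the PC by the sum of two copies, restricted to $X=1$ and to $X=0$. Pruning only removes induced trees. After a split, each state activates one copy of what it activated before. Both operations therefore keep a PC $\mathbf Q$-structured and do not increase its active width, although a split may double its width. Proposition 2 thus applies in every iteration with the same $a$.

The proposition also guarantees how much is pruned. The value $l=\max_e\mathcal C(\mathbf q^e)$ lies between $p^\star/\rho$ and $p^\star$. Pruning the edges with $\mathsf{EB}_k(e)<l$ preserves all optimal states and removes *every* edge with $M(e)<p^\star/\rho^2$.

For PCs that are not $\mathbf Q$-structured, the same algorithm supports pruning with a small loss.

**Proposition 3.** *Let $\mathcal C$ be any smooth and decomposable PC, let $k\ge1$ be an integer, and put*
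$$R=\sum_{j\le n/k}\binom sj\le(3sk/n)^{n/k}\le(3k)^{s/k}.$$
*In deterministic time $2^{O(k)}\mathrm{poly}(\|\mathcal C\|)$ one can find a state of value at least $p^\star/R$. Given also $\varepsilon>0$, one can prune a set of edges that includes all those with $M(e)\le\varepsilon p^\star/(sR^2)$, while decreasing no $\mathcal C(\mathbf q)$ by more than $\varepsilon p^\star$.*

In polynomial time this gives $R=2^{O(s\log\log s/\log s)}$ for circuits of any depth, with shared nodes allowed.

## 5 LIMITS OF EDGE BOUNDS

ETH implies that satisfiability of 3-CNF formulas with $m$ clauses cannot be decided in time $2^{o(m)}$ (Impagliazzo et al., 2001). Gap-ETH asserts that, for some $\gamma>0$, this time does not even suffice to distinguish satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses (Dinur, 2016; Manurangsi and Raghavendra, 2017).

The next result shows that the factor $2^{O(k)}$ in Proposition 2 is necessary along every subexponential scaling of the parameters with $a\ge8$.

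**Proposition 4.** *Let $n,a,w$ be integer functions of $k$, computable in time $2^{o(k)}$, with $k\le n\le2^{o(k)}$ and $8\le a\le w\le2^{o(k)}$. Consider structured-decomposable PCs with $n$ query variables, width at most $w$ and active width at most $a$. Under Gap-ETH, no algorithm computes $\tau(a,w,k)^{n/k}$-accurate edge bounds for them in time $2^{o(k)}\mathrm{poly}(\|\mathcal C\|)$. If $d>k$ for all large $k$, then ETH suffices.*

The hypothesis of one vtree per state is sharp as well.

**Proposition 5.** *Given a smooth and decomposable PC and an integer $\rho\ge1$ in binary, it is NP-hard to compute $\rho$-accurate edge bounds. This holds for every fixed $\rho$, and even if every state activates at most two induced trees and all sum nodes except the root are $\mathbf Q$-deterministic.*

## 6 CONCLUSION

We have replaced the one-sided edge bounds of Choi et al. (2022) by a valid linear-time bound and a hierarchy of two-sided bounds. On $\mathbf Q$-structured PCs the hierarchy is conditionally optimal, up to the constant in the exponent of its running time. Unlike the earlier approximation guarantees for marginal MAP, it covers every edge and so determines which edges are certain to be pruned. The results are theoretical. The polynomial factors in Algorithm 1 are large, and we have not tested it on benchmarks.

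## A A Closer Look at the Edge Bounds

### A.1 Subcircuits

Choi et al. place $(u,v)$ in the $\mathbf q$-subcircuit if some completion of $\mathbf q$ makes $v$, and every node of some path from the root to $u$, nonzero. Such a path extends to an induced tree of positive value, by choosing a nonzero child at each further sum node. Conversely, a positive tree through $(u,v)$ contains such a path. So their definition agrees with ours.

The simplification in Section 2.2 loses no edge bounds. Edges removed together with zero nodes are never active. Any other removed edge is active exactly when one of the replaced product nodes above it is active. Its value $M$ is therefore the maximum of $M$ over the corresponding new edges. Bounds and witnesses pass to it by taking maxima in one downward pass.

After simplification, every edge is activated by some state. Indeed, it lies in an induced tree, and the leaves of that tree are nonzero functions of distinct variables.

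To construct $\mathcal C^e$ for $e=(u,v)$, let $U$ consist of $u$ and its ancestors. Delete each edge from a sum node of $U\setminus\{u\}$ to a node outside $U$. If $u$ is a sum node, also delete its input edges other than $e$. Then discard the unreachable nodes.

In an induced tree of $\mathcal C^e$, every node of $U\setminus\{u\}$ has a child in $U$, so the tree reaches $u$ and contains $e$. Conversely, two nodes of an induced tree whose scopes intersect lie on one path from the root. A tree of $\mathcal C$ containing $e$ therefore meets $U$ only on its path to $u$, and uses no deleted edge.

### A.2 Proof of Proposition 1

All the functions $g_{u,v}$ and $\Lambda_v$ are affine and nondecreasing, and each edge takes constant work. We show, from the root down, that
$$\mathcal C(\mathbf q)\le\Lambda_v(\mathcal C_v(\mathbf q))\quad\text{whenever $\mathbf q$ activates $v$.}$$
This is an equality at the root.

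Suppose $\mathbf q$ activates $(u,v)$. Then $\mathcal C_v(\mathbf q)>0$, so $\mathcal C_u(\mathbf q)\le g_{u,v}(\mathcal C_v(\mathbf q))$ in each of the three cases. By induction,
$$\mathcal C(\mathbf q)\le\Lambda_u\big(g_{u,v}(\mathcal C_v(\mathbf q))\big).\tag{2}$$
The function $\max_u\Lambda_u\circ g_{u,v}$ is convex, so on $[0,\mathsf m_v]$ it lies below its chord $\Lambda_v$. This proves the claim for $v$. Using $\mathcal C_v(\mathbf q)\le\mathsf m_v$ in (2) gives $M(u,v)\le\mathsf{EB}_0(u,v)$.

Now let all sum nodes be known to be $\mathbf Q$-deterministic. Then $\mathsf m_v$ is the value, at some assignment, of an induced tree rooted at $v$. Moreover $\Lambda_v(x)=\beta_vx$, where $\beta_v$ is the product of the weights and of the siblings' output bounds along some path to $v$. By decomposability these trees and assignments can be combined. Hence $\mathsf{EB}_0(e)=T(\mathbf q)>0$ for some state $\mathbf q$ and some tree $T$ containing $e$. Finally, $T(\mathbf q)\le\mathcal C(\mathbf q)\le M(e)$. ∎

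### A.3 Proofs of Propositions 2 and 3

We use two lemmas, proved in Section A.4. The first is a standard way of cutting a tree, like those used in depth reduction for arithmetic circuits (Agrawal and Vinay, 2008).

**Lemma 1.** *Every vtree on $\mathbf Q$ contains a family $\mathcal B$ of at most $n/k$ proper subsets of $\mathbf Q$ with the following property. Each $S\in\mathcal B\cup\{\mathbf Q\}$ has at most two maximal proper subsets in $\mathcal B$, and they cover all but at most $4k$ elements of $S$.*

**Lemma 2.** *Given a finite set $V\subset\mathbb Q_{\ge0}^w$ and an integer $k\ge1$, one can compute a subset $V'\subseteq V$ of size $2^{O(k)}\mathrm{poly}(w)$ with the following property. Let $x\in V$, $b\in\mathbb R_{\ge0}^w$ and $a\in\{1,\dots,w\}$, and suppose that at most $a$ of the products $x_ib_i$ are nonzero. Then some $x'\in V'$ satisfies*
$$\langle x,b\rangle\le\tau(a,w,k)\,\langle x',b\rangle.$$
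*The time is $2^{O(k)}$ times a polynomial in the length of the input.*

The procedure $\mathrm{Net}$ applies Lemma 2 in dimension $|I_S|$ and returns one assignment for each selected vector.

**Running time.** Lemma 2 gives $|K_S|\le2^{O(k)}\mathrm{poly}(s)$, regardless of the size of $L_S$. Hence
$$|L_S|\le(s+1)^2\,2^{4k}\max_A|K_A|^2=2^{O(k)}\mathrm{poly}(s).$$
Every vector entry is the value of a node at an assignment. It is a sum of at most $2^s$ products, each using each parameter at most once, so it has polynomial bit length. Running Algorithm 1 once per edge therefore takes time $2^{O(k)}\mathrm{poly}(\|\mathcal C\|)$.

**Exchanges.** Both proofs transform a good state into a member of $L_{\mathbf Q}$. Let $\mathcal B$ come from Lemma 1, applied to the vtree of an induced tree of $\mathcal D$. Starting from any state $\mathbf q$, process the sets $S\in\mathcal B$ in order of increasing size, each time replacing $\mathbf q_S$ by some element of $K_S$. Then:

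$(*)$ *When $S$ is reached we have $\mathbf q_S\in L_S$, and at the end $\mathbf q\in L_{\mathbf Q}$.*

To see this, let $A\in\mathcal B$ be a maximal proper subset of $S\in\mathcal B\cup\{\mathbf Q\}$. Any two sets of a vtree are nested or disjoint, so every set processed between $A$ and $S$ is disjoint from $A$. Thus $\mathbf q_A\in K_A$ still holds when $S$ is reached. Now $(*)$ follows from Lemma 1 and the definition of $L_S$.

**Proof of Proposition 2.** Run Algorithm 1 with $\mathcal D=\mathcal C^e$. Let $\mathbf q^e$ maximize $\mathcal C$ among the states of $L_{\mathbf Q}$ that activate $e$. We show that such states exist and that one of them has value at least $M(e)/\rho$.

Start with a state $\mathbf q$ attaining $M(e)$, and take $\mathcal B$ from an induced tree of $\mathcal D$ that it activates. During the exchanges we maintain this invariant: *the current state activates an induced tree $T$ of $\mathcal D$ whose vtree contains all unprocessed members of $\mathcal B$.*

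Let $S$ be the next set, and write $\mathbf q=(\mathbf q_S,\mathbf z)$. Consider the induced trees of $\mathcal C$ whose vtree contains $S$. In each of them, the highest node $v$ of scope $S$ belongs to $I_S$. The subtree at $v$ depends only on the variables in $S$, the rest depends only on the other variables, and the subtree can be replaced by any induced tree rooted at $v$. So for every $\mathbf y\in\mathsf{val}(S)$, the total value of these trees at $(\mathbf y,\mathbf z)$ has the form
$$\sum_{v\in I_S}\mathcal C_v(\mathbf y)\,b_v\ \le\ \mathcal C(\mathbf y,\mathbf z),\tag{3}$$
where the numbers $b_v\ge0$ depend only on $\mathbf z$.

For $\mathbf y=\mathbf q_S$, equality holds in (3). Indeed, $\mathcal C$ is $\mathbf Q$-structured, so every tree activated by $\mathbf q$ has the same vtree as $T$, and that vtree contains $S$. Also, a nonzero term in (3) then means that $\mathbf q$ activates $v$, so there are at most $a$ such terms.

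Let $u$ be the highest node of $T$ with scope $S$. Then $\mathcal D_u(\mathbf q_S)>0$, and $\mathbf q_S\in L_S$ by $(*)$. So $\mathbf q_S$ belongs to the set passed to $\mathrm{Net}$ for $u$. Put $w_S=|I_S|$. Lemma 2 and (3) give $\mathbf y\in K_S$ with $\mathcal D_u(\mathbf y)>0$ and $\mathcal C(\mathbf y,\mathbf z)\ge\mathcal C(\mathbf q)/\tau_S$, where
$$\tau_S=\min\big\{\tau(\min(a,w_S),w_S,k),\ \tau(w_S,w_S,k)\big\}.$$

Replace $\mathbf q_S$ by $\mathbf y$. Replace the subtree of $T$ at $u$ by an induced tree of $\mathcal D$ rooted at $u$ that is positive at $\mathbf y$. No remaining member of $\mathcal B$ is a subset of $S$, so the invariant is preserved.

The final state lies in $L_{\mathbf Q}$, activates $e$, and has value at least $M(e)/\prod_{S\in\mathcal B}\tau_S$. We bound this product in two ways.

First, $\tau$ is nondecreasing in its second argument, and $\tau(j,j,k)$ is nondecreasing in $j$. Hence $\tau_S\le\tau(a,w,k)$, and the product is at most $\tau(a,w,k)^{\lfloor n/k\rfloor}$.

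Second, put $r=w_S/k$. If $r\le1$, then $\tau(w_S,w_S,k)=1+2^{-\lfloor1/r\rfloor}\le1+r\le6^r$. If $r>1$, then $\tau(w_S,w_S,k)=3\lceil r\rceil\le6r\le6^r$. The sets $I_S$ are disjoint, so the product is at most $6^{s/k}$. ∎

**Proof of Proposition 3.** We claim that for every subcircuit $\mathcal D$, the list $L_{\mathbf Q}$ contains a state with $\mathcal D(\mathbf q)\ge(\max\mathcal D)/R$.

For each induced tree $T$ of $\mathcal D$, fix a family $\mathcal B(T)$ by Lemma 1. Let $\sigma(T)$ contain the highest node of $T$ of each scope in $\mathcal B(T)$. There are at most $R$ different sets $\sigma(T)$. For a set $\sigma$ of nodes, let $\mathcal D^\sigma(\mathbf q)$ be the total value of the induced trees of $\mathcal D$ that contain all of $\sigma$. If $\mathbf q$ maximizes $\mathcal D$, then some $\sigma=\sigma(T)$ has $\mathcal D^\sigma(\mathbf q)\ge(\max\mathcal D)/R$.

Perform exchanges along $\mathcal B(T)$. When $S$ is reached, let $u\in\sigma$ be the node of scope $S$. No other remaining node of $\sigma$ has its scope inside $S$. Hence $\mathcal D^\sigma(\mathbf y,\mathbf z)=\mathcal D_u(\mathbf y)\,b(\mathbf z)$ for some $b(\mathbf z)\ge0$. By $(*)$, replacing $\mathbf q_S$ by the stored maximizer of $\mathcal D_u$ does not decrease $\mathcal D^\sigma(\mathbf q)$. Neither does removing $u$ from $\sigma$ afterwards. At the end $\sigma$ is empty and $\mathbf q\in L_{\mathbf Q}$, which proves the claim.

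Taking $\mathcal D=\mathcal C$ gives a state of value $l\ge p^\star/R$. Taking $\mathcal D=\mathcal C^e$ gives a number $F(e)=R\max_{\mathbf q\in L_{\mathbf Q}}\mathcal C^e(\mathbf q)$ with $\max\mathcal C^e\le F(e)\le R\,M(e)$.

Prune all edges with $F(e)\le\varepsilon l/s$. This includes every edge with $M(e)\le\varepsilon p^\star/(sR^2)$. A state $\mathbf q$ loses at most the sum of $\mathcal C^e(\mathbf q)$ over the pruned edges, which is at most $\varepsilon l\le\varepsilon p^\star$.

It remains to bound $R$. For an integer $0\le N\le N'$ and a real $0<x\le N'$,
$$\sum_{j\le x}\binom Nj\le\Big(\frac{N'}x\Big)^x\Big(1+\frac x{N'}\Big)^N\le\Big(\frac{3N'}x\Big)^x.\tag{4}$$
The right side increases with $x$ on $(0,N']$. Take $N=N'=s$ and $x=n/k$, and use $n\le s$. ∎

### A.4 Proofs of the Lemmas

**Proof of Lemma 1.** Start with $S=\mathbf Q$. If $|S|\le4k$, stop. Otherwise walk down from $S$, always to a larger child, and let $P$ be the last set with $|P|>|S|-4k$. Since $|P|\ge2$, it has two children. Each has size at most $|S|-4k$, and together they miss fewer than $4k$ elements of $S$. Add both to $\mathcal B$ and recurse on both. The resulting family has the covering property.

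For $|S|>4k$, we show by induction that at most $|S|/(2k)-1$ pairs are added.

- If neither child has size above $4k$, one pair is added, and $1<|S|/(2k)-1$.
- If exactly one has, at most $1+(|S|-4k)/(2k)-1$ pairs are added.
- If both have, at most $1+|P|/(2k)-2$ pairs are added.

Hence $|\mathcal B|\le n/k$. ∎

**Proof of Lemma 2.** We use the classical volume bound for nets in a normed space (see Barvinok, 2014). We then take a union over supports, as is done in compressed sensing (Baraniuk et al., 2008).

*One set of coordinates.* Fix $J\subseteq\{1,\dots,w\}$ and a rational $\eta\in(0,1)$. Let $P$ be the convex hull of the vectors $\pm x_J$ with $x\in V$. Scan $V$, and keep $x$ unless $x_J-x'_J\in\eta P$ for some $x'$ already kept. Each test is a linear program. Call the kept set $N(J,\eta)$.

The sets $x'_J+\frac\eta2P$, for kept $x'$, are disjoint and lie in $(1+\frac\eta2)P$. Comparing volumes in the linear span of $P$ gives
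$$|N(J,\eta)|\le(1+2/\eta)^{|J|}.$$

For $b\ge0$, let $\mu=\max_{x\in V}\langle x_J,b_J\rangle$. By nonnegativity, $\mu$ is also the maximum of $\langle\cdot,b_J\rangle$ over $P$. The projection of a maximizer differs from that of some kept $x'$ by an element of $\eta P$. Therefore
$$\langle x',b\rangle\ge\langle x'_J,b_J\rangle\ge(1-\eta)\mu.\tag{5}$$

We now construct a set for each $a\in\{1,\dots,w\}$, and let $V'$ be the union of these sets. Note that $a\le d\le2w$.

*Case $d\le k$.* Put $j=\lfloor k/a\rfloor\ge1$ and $\eta=1/(2^j+1)$. Take the union of $N(J,\eta)$ over all $J$ of size $a$. By (4) there are at most $(3w/a)^a\le4^d\le4^k$ such sets $J$. Each contributes at most $(2^{j+1}+3)^a\le8^k$ vectors. One of the sets contains all $i$ with $x_ib_i\ne0$. For that set, (5) gives the factor $1/(1-\eta)=1+2^{-j}$.

*Case $d>k$.* Put $g=\lceil d/k\rceil$ and $h=\lceil a/g\rceil$. Divide the coordinates into $g$ groups, each of size at most $\lceil w/g\rceil\le2hw/a$. Take the union of $N(J,1/3)$ over all $J$ that lie within one group and have size at most $h$. By (4), its size is at most
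$$g\,(6w/a)^h\,7^h\le42gw\,(42w/a)^{a/g}\le42gw\,2^{6d/g}\le84w^2\,2^{6k}.$$
The indices $i$ with $x_ib_i\ne0$ can be partitioned into at most $a/h+g\le2g$ such sets $J$. One of these has $\langle x_J,b_J\rangle\ge\langle x,b\rangle/(2g)$. For that set, (5) gives the factor $3g$. ∎

## B Hardness Proofs

Take a 3-CNF formula with $m$ clauses, each with three literal occurrences. We separate satisfaction of the clauses from consistency of the variables, a classical device for branching programs (Fortune et al., 1978).

Give each occurrence its own copy of its variable, and list the copies $x_1,\dots,x_{3m}$ clause by clause. Let $\chi(x)\in\{0,1\}$ indicate that every clause is satisfied by its own copies. Put $y_i=x_i-x_{i^*}$, where $i^*$ is the first occurrence of the same variable. The formula is satisfiable exactly when some $x$ has $\chi(x)=1$ and $y=0$.

### B.1 Proof of Proposition 4

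Let $c$ be a sufficiently large integer constant. Put $k=cm$, and let $n,a,w,d,\tau$ take their values at this $k$.

**Chains.** A *chain with $W$ states* is a function $\alpha^\top A_1(x_1)\cdots A_{3m}(x_{3m})\beta$, with nonnegative rational vectors and $W\times W$ matrices. Evaluating it from left to right gives a structured-decomposable PC of size $O(mW^2)$. This PC has $W$ nodes for each prefix, which are multiplied by the two indicators of the next variable. Its width is thus at most $\max(W,2)$.

Numbers of states add under sums and multiply under pointwise products. A weighted sum of $j$ deterministic automata, whose transitions may depend on the position, has active width at most $j$. The function $\chi$ is computed by such an automaton with two states. They record whether the current clause is already satisfied, and a violated clause has no transition.

**Amplification.** We will construct, in time $\mathrm{poly}(m,w)$, a chain $f$ of width at most $w$ and active width at most $a$ such that
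$$\max f=1\ \text{ on yes-instances},\qquad\max f<\tau^{-6/c}\ \text{ on no-instances}.\tag{6}$$
As in Park and Darwiche (2004), we then multiply copies of $f$ on disjoint variables. Use $\lfloor n/(3m)\rfloor\ge(c/6)(n/k)$ copies, and leaves equal to $1$ for the remaining variables. The bounds on width and active width still hold.

The resulting PC has $p^\star=1$ on yes-instances and $p^\star<\tau^{-n/k}$ on no-instances. An identically zero PC is recognized directly. Otherwise $p^\star=\max_eM(e)$, so $\tau^{n/k}$-accurate bounds satisfy $\max_e\mathsf{EB}(e)\ge1$ exactly on yes-instances. Since $\|\mathcal C\|=2^{o(k)}$, an algorithm as in the proposition would decide the instance in time $2^{o(m)}$. It remains to construct $f$.

**Case $d>k$, under ETH.** We create the gap by hashing $y$. Codes are used to a similar end by Abboud et al. (2017) and by Chen (2018), whose threshold for maximum inner product also compares the dimension with the logarithm of the running time.

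We use the following theorem (Naor and Naor, 1993; Alon et al., 1992). For $N\ge1$ and $0<\delta\le1/4$, one can construct in time $\mathrm{poly}(N/\delta)$ a multiset of $N/\delta^{O(1)}$ vectors $z\in\mathbb F_2^N$ such that $|\mathbb E_z(-1)^{\langle z,v\rangle}|\le\delta$ for every $v\ne0$.

Take $N=t\nu$ and $\delta=2^{-t}$, for integers $t\ge2$ and $\nu\ge1$. This gives a multiset $\mathcal H$ of at most $\nu2^{c_0t}$ binary $t\times\nu$ matrices, where $c_0$ is an absolute constant. For every nonzero $v\in\mathbb F_2^\nu$,
$$\Pr_{H\in\mathcal H}[Hv=0]=2^{-t}\sum_{u\in\mathbb F_2^t}\mathbb E_H(-1)^{u^\top Hv}\le2^{1-t}\le2^{-t/2}.\tag{7}$$

Put $c_1=c_0+4$ and $\lambda=\log(2w/a)$, and choose
$$r=\frac dm=\frac{a\lambda}m,\qquad t=\Big\lfloor\frac{\log r}{c_1}\Big\rfloor,\qquad j=\Big\lceil\frac\lambda t\Big\rceil,\qquad\nu=\Big\lceil\frac{3m}j\Big\rceil.$$
Since $r>c$, a large $c$ ensures $t\ge2$ and $t\ge(\log r)/(2c_1)$. Since $\lambda=o(k)$, we have $j\le m$ for large $m$. Then $\nu\le4m/j\le4ta/r$, and using $16t\le2^{3t}$,
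$$2^{t+2}|\mathcal H|\le16t\,2^{(c_0+1)t}\,\frac ar\le2^{c_1t}\,\frac ar\le a.\tag{8}$$

Cut $y\bmod2$ into $j$ pieces $y^{(1)},\dots,y^{(j)}\in\mathbb F_2^\nu$, padding with zeros, and define
$$f(x)=\frac1{|\mathcal H|}\sum_{H\in\mathcal H}\chi(x)\,\big[Hy^{(1)}=\dots=Hy^{(j)}=0\big].$$
Each bracket tests $jt$ parities of $x$. Each summand is therefore a deterministic automaton with $2^{jt+1}\le2^{\lambda+t+1}=2^{t+2}w/a$ states. By (8), $f$ has width at most $w$ and active width at most $a$.

If the formula is satisfiable, then $\max f=1$. Otherwise every $x$ with $\chi(x)=1$ has a nonzero piece, and (7) gives $\max f\le2^{-t/2}\le r^{-1/(4c_1)}$. Finally, $r=cd/k>6d/k\ge\tau$. So (6) holds when $c\ge24c_1$.

**Case $d\le k$, under Gap-ETH.** We test equations with a concave quadratic, an idea used by de Campos (2011). Put
$$G=\min\{\lfloor a/8\rfloor,3m\},\qquad b=\lceil3m/G\rceil,\qquad Z=2^{b+1}.$$
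Then $b\le6m/G$ and $b\le48m/a+1$.

Divide the indices $1,\dots,3m$ into $G$ groups of size at most $b$. For group $g$, with indices $i_0,i_1,\dots$, let $Y_g=\sum_j2^jy_{i_j}$. Each $y_i$ lies in $\{-1,0,1\}$, so the integer $Y_g$ vanishes only if all $y_i$ in the group vanish.

As a linear form in $x$, $Y_g$ has coefficients of total absolute value less than $Z$. Hence $Z+Y_g$ and $Z-Y_g$ are each a sum of nonnegative univariate functions $\phi_i(x_i)$. Such a sum is a chain with two states, with matrices $\left(\begin{smallmatrix}1&\phi_i(x_i)\\0&1\end{smallmatrix}\right)$. Therefore
$$f(x)=\frac{\chi(x)}{GZ^2}\sum_g(Z+Y_g)(Z-Y_g)=\chi(x)\Big(1-\frac1{GZ^2}\sum_gY_g^2\Big)$$
is a chain with at most $8G\le a$ states. If the formula is satisfiable, then $\max f=1$.

On a no-instance, take any $x$ with $\chi(x)=1$. The assignment given by the first occurrences violates at least $\gamma m$ clauses, and each of these contains an occurrence with $y_i\ne0$. So at least $\gamma m/b\ge\gamma G/6$ of the integers $Y_g$ are nonzero.

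For $c\ge96$ we have $Z^2\le16\cdot2^{96m/a}\le32\cdot2^{\lfloor k/a\rfloor}$. Thus
$$\max f\le1-\xi\le\frac1{1+\xi},\qquad\text{where }\xi=\frac{\gamma}{192}\,2^{-\lfloor k/a\rfloor}.$$
By Bernoulli's inequality, $(1+\xi)^{c/6}\ge1+c\xi/6$, which exceeds $\tau$ when $c>1152/\gamma$. This proves (6).

The first construction also works on gap instances, so under Gap-ETH the two cases together cover every $k$. ∎

### B.2 Proof of Proposition 5

Let $\psi(x)=[y=0]$. Write $\chi$ as a product, over the clauses, of the sum of the seven satisfying patterns. Write $\psi$ as a product, over the original variables, of the sum of "all copies true" and "all copies false". Both are smooth and decomposable PCs of size $O(m)$. With all $x_i$ as query variables, all their sum nodes are $\mathbf Q$-deterministic.

Put $\mathcal C=\rho\chi+\psi$, and let $e$ be the edge from the root to $\psi$. Each state activates at most two induced trees, and it activates $e$ exactly when $\psi=1$. So $M(e)=\rho+1$ if the formula is satisfiable, and $M(e)=1$ otherwise. A $\rho$-accurate bound for $e$ therefore exceeds $\rho$ exactly when the formula is satisfiable. ∎
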